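# The Price of Proportional Access in Strongly Concave Stochastic Resource Allocation: Cube-Root Regret and an Exact Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the stochastic nonlinear fractional knapsack problem, a learner divides a unit capacity among $n$ materials and receives one binary observation per round. The hierarchical automaton of Granmo and Oommen observes each material with a frequency proportional to its share. We determine how well any scheme can perform under this rule when the success probabilities are continuous and decrease with the share at a known minimum rate $\mu\le 1/4$. The minimax regret after $T$ rounds is, up to absolute constants, $\min\{T,\sqrt{nT},\,n(T/\mu)^{1/3}\}$. Without the rule, regret logarithmic in $T$ is attainable. We then show that worst-case performance conflicts with performance in fixed environments. For fixed $n$, a fixed Lipschitz bound, and positive exponents $\alpha$ and $\beta$, a scheme can have worst-case regret $O(T^\beta)$ and regret $O(T^\alpha)$ in each fixed environment if and only if $\beta\ge1/3$ and $\alpha+2\beta\ge1$. In particular, polylogarithmic regret in every such environment is possible, but it forces a worst-case regret of at least $T^{1/2-o(1)}$.

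**Index Terms**—Nonlinear knapsack problems, learning automata, resource allocation, minimax regret, lower bounds.

## 1 Introduction

### 1.1 Motivation

When an activity can be evaluated only by carrying it out, an allocation of resources is also an allocation of observations. This paper concerns the following dilemma.

> *You divide your effort among several activities with diminishing returns. One of them seems barely worth pursuing. If you give it a small share, you will seldom observe it, and your doubt will persist. If you give it a large share, you may waste your effort. How much must this doubt cost?*

The Hierarchy of Twofold Resource Allocation Automata (H-TRAA) of Granmo and Oommen [7] faces this dilemma, because its scheduler accesses the materials in proportion to the current allocation. They remark that their scheme does not need this restriction in order to solve the knapsack problem, although online operation does. We show that the restriction changes the best attainable rate of learning.

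**Example 1—A Material at the Margin.** Let two materials have success probabilities $p_1(y)=\frac12+\delta-\frac y4$ and $p_2(y)=\frac34-\frac y4$, where $y$ is the material's own share and $\delta\ge0$ is small and unknown. The optimal share of the first material is $2\delta$, and ignoring it costs $\delta^2$ per round. A learner that gives it a share of order $\delta$ observes it about $\delta T$ times in $T$ rounds, whereas detecting $\delta$ takes about $\delta^{-2}$ observations. This suggests that $\delta\approx T^{-1/3}$ is critical, at a total cost of order $T^{1/3}$. Section 2 proves that this is the correct order.

### 1.2 Formal Problem Formulation

**The environment.** There are $n\ge2$ materials. An allocation is a point of $X=\{x\ge0:\sum_i x_i=1\}$. An environment is a list $p$ of continuous functions $p_i:[0,1]\to[0,1]$. As in [7], the objective is
$$f(x)=\sum_{i=1}^n\int_0^{x_i}p_i(y)\,dy .$$
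Throughout, $0<\mu\le1/4$ and $L\ge\mu$. The class $\mathcal E(\mu)$ consists of the environments with
$$p_i(y)-p_i(y')\ge\mu(y'-y)\qquad\text{for all } i \text{ and all } y\le y'.$$
Its subclass $\mathcal E(\mu,L)$ also requires $p_i(y)-p_i(y')\le L(y'-y)$.

The objective has a unique maximizer $x^*$. Material $i$ is *used* if $x_i^*>0$. By the Lagrange conditions, $p_i(x_i^*)$ has a common value $\lambda$ on the used materials, and $\Delta_i=\lambda-p_i(x_i^*)\ge0$ for all $i$. A material is *marginal* if it is unused and $\Delta_i=0$. An environment is marginal if it has a marginal material, as Example 1 does when $\delta=0$.

**The scheme.** In round $t$, a scheme uses its past observations and private randomness to choose an allocation $x(t)$ and a material $I_t$. It then observes $v_t\in\{0,1\}$, which equals 1 with probability $p_{I_t}(x_{I_t}(t))$. Its memory and computation are unrestricted.

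Let $N_i(T)$ count the accesses to material $i$ in the first $T$ rounds. The scheme is *proportional* if, in every environment and for all $i$ and $T$,
$$E\,N_i(T)\le1+E\sum_{t\le T}x_i(t).\tag{1}$$
This covers the *random scheduler*, which selects $i$ with probability $x_i(t)$ and underlies the Markov chain analysis in [7]. It also covers every deterministic scheduler that keeps each material at most one access ahead of its accumulated share. Our lower bounds hold for all proportional schemes, even those designed for a known $T$. Our constructions use the random scheduler and do not know $T$.

**The regret.** The loss of an allocation is $\ell(x)=f(x^*)-f(x)\in[0,1]$. The regret is
$$R_T(p)=E\sum_{t\le T}\ell(x(t)).$$

### 1.3 State of the Art

The problem was first treated by a game of learning automata [8]. Granmo and Oommen [7] proved that their two-material automaton is optimal in the limit of infinite time followed by infinite resolution, and that local solutions in a hierarchy combine into a global one. Yazidi et al. [15] later proposed a two-time-scale automaton. To our knowledge, these works give no regret bounds.

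By concavity, the regret is at most the regret in an adversarial bandit problem with mean rewards $p_i(x_i(t))$. The algorithms of [1], [16] therefore give $O(\sqrt{nT})$ with proportional access. The matching lower bound of Auer et al. [2] uses constant success probabilities, and so does not settle the effect of curvature.

Curvature is well understood under other kinds of feedback. With gradients, strong concavity gives logarithmic regret [9]. Fontaine et al. [6] obtain polylogarithmic regret for strongly concave separable allocation with fixed $n$, but they observe a noisy derivative of *every* material in each round. With noisy function values alone, the regret is of order at least $\sqrt T$ despite strong concavity [13]. Other models in which the feedback depends on the allocation include linear returns with cut-offs [11], linear returns with share-dependent noise [5], and censored rewards [3]. None of these has the feedback studied here.

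Trade-offs between performance at one instance and performance elsewhere are known in estimation [4] and for bandits that favor one arm [10]. Our Theorem 3 uses the same kind of two-point argument. For ordinary bandits, however, a single algorithm has both the minimax order and logarithmic regret on fixed instances [16]. We prove that this combination is impossible here.

### 1.4 Contributions of This Paper

1. We prove that the minimax regret of proportional schemes over $\mathcal E(\mu)$ has order $\min\{T,\sqrt{nT},n(T/\mu)^{1/3}\}$, with absolute constants and no logarithmic factors (Theorems 1 and 2).
2. We show that the scheme attaining this bound, which knows $\mu$, has regret $O(\log T)$ in every nonmarginal environment of $\mathcal E(\mu)$ (Theorem 2).
3. For fixed $n$, $\mu$ and $L$, we prove that a worst-case guarantee $W$ over $\mathcal E(\mu,L)$, with $T^{1/3}\le W=o(T)$, forces regret $\Omega(T/W^2)$ in *every* marginal environment of that class (Theorem 3).
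4. We construct schemes that attain this trade-off up to constant factors when $W$ has order $T^\beta$ with $1/3\le\beta<1/2$ (Theorems 2 and 4).

### 1.5 Paper Organization

Section 2 determines the worst-case regret and compares it with that of the H-TRAA. Section 3 establishes the trade-off. Section 4 concludes. All results are analytical.

## 2 The Worst-Case Regret

### 2.1 Overview and Tools

The lower bound places $n-1$ materials near the margin at once. The upper bound combines a quadratic regularizer, which exploits curvature, with a square-root regularizer, which keeps small shares observable. We first record the basic properties of the loss. Norms are Euclidean, and $e_i$ is the $i$th unit vector.

**Lemma 1.** *For $p\in\mathcal E(\mu)$ and $x\in X$,*
$$\ell(x)=\sum_i\int_{x_i^*}^{x_i}(\lambda-p_i(y))\,dy\ \ge\ \sum_i\Delta_ix_i+\frac\mu2\|x-x^*\|^2.\tag{2}$$
*If $p\in\mathcal E(\mu,L)$, then also*
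$$\ell(x)\le\sum_i\Delta_ix_i+\frac L2\|x-x^*\|^2,\tag{3}$$
$$\Big|\sum_ix_ip_i(x_i)-\lambda\Big|\le\big(1+L\sqrt{2/\mu}\big)\sqrt{\ell(x)}.\tag{4}$$

**Proof.** The identity holds because $\sum_i(x_i-x_i^*)=0$. Write the integrand as $\Delta_i+p_i(x_i^*)-p_i(y)$ and note that $\Delta_ix_i^*=0$. The slope bounds then give (2) and (3). The left side of (4) is at most $\sum_i\Delta_ix_i+L\|x-x^*\|$. Now apply (2) and $\ell\le\sqrt\ell$. □

We use three standard facts about relative entropy [12], [14]. First, if $P$ and $P'$ are the laws of the first $T$ rounds in two environments that differ only in material $i$, the chain rule gives
$$\mathrm{KL}(P\|P')=E_P\sum_{t\le T}\mathbf 1\{I_t=i\}\,\mathrm{kl}\big(p_i(x_i(t)),p_i'(x_i(t))\big).\tag{5}$$
Second, the Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. Third, by Pinsker's inequality, the two probabilities of any event differ by at most $\sqrt{\mathrm{KL}/2}$.

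We write $\bar x=T^{-1}\sum_{t\le T}x(t)$.

### 2.2 Details of the Lower Bound

#### 2.2.1 Design of the Hard Environments

Given $T\ge1$, put
$$a=\min\Big\{\frac1{3n},\,(400\mu^2T)^{-1/3}\Big\},\qquad \delta=\frac1{20}\min\{1,(aT)^{-1/2}\}.$$
These choices give $\mu a\le\delta$ and $\delta^2(1+4aT)\le1/80$. Define
$$\varphi(z)=\mu z+\delta\max\{-2,\min\{2,z/a\}\}.$$
For $\omega\in\{0,1\}^{n-1}$, let $\theta_i=(2+\omega_i)a$ for $i<n$, let $\theta_n=1-2(n-1)a$, and set
$$p_i^\omega(y)=\tfrac12+\varphi(\theta_i-y).$$
These environments belong to $\mathcal E(\mu)$ and take values in $[0.15,0.85]$.

Let $s=(a/n)\sum_i\omega_i\in[0,a)$. The shares $x_i^*(\omega)=\theta_i-s$ are positive and sum to 1. They give every material the same success probability $\lambda=\frac12+\varphi(s)$, so they are optimal. For $i<n$ we have $x_i^*(\omega)\le3a$.

#### 2.2.2 Analysis of the Hard Environments

**Theorem 1.** *For every proportional scheme and every $T\ge1$, there is an environment $p\in\mathcal E(\mu)$, in which all materials are used, such that*
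$$R_T(p)\ge2^{-15}\min\{T,\sqrt{nT},\,n(T/\mu)^{1/3}\}.$$

**Proof.** We use Assouad's hypercube method [14]. Condition (1) will let a scheme's own regret limit its number of observations.

Let $H(u)=\int_0^u\min\{w,1\}\,dw$. This function is convex and increasing, and $H(u)\ge u-\frac12$. The quantity $\lambda-p_i^\omega(x_i^*+z)=\varphi(s)-\varphi(s-z)$ has the sign of $z$ and magnitude at least $\delta\min\{|z|/a,1\}$. The identity in (2) and Jensen's inequality therefore give
$$R_T(p^\omega)\ge\delta aT\sum_{i<n}r_i(\omega),\qquad r_i(\omega)=E_\omega H\big(|\bar x_i-x_i^*(\omega)|/a\big).\tag{6}$$

Let $\omega$ and $\omega'$ differ only in coordinate $i$. We claim that
$$r_i(\omega)+r_i(\omega')\ge1/64.\tag{7}$$
We may assume that $r_i(\omega)\le\frac12$. Then $E_\omega|\bar x_i-x_i^*(\omega)|\le a$, so (1) gives $E_\omega N_i(T)\le1+4aT$.

The two environments differ only in material $i$, and by at most $\mu a+\delta\le2\delta$. Since $0.15\cdot0.85>1/8$, equation (5) gives
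$$\mathrm{KL}(P_\omega\|P_{\omega'})\le32\delta^2(1+4aT)<\tfrac12 .$$
The optimal shares of material $i$ differ by $a(1-1/n)\ge a/2$. Consider the test that selects the environment whose optimal share is nearer to $\bar x_i$. By Pinsker's inequality, its two error probabilities sum to at least $\frac12$. An error puts $\bar x_i$ at distance at least $a/4$ from the true optimal share, and $H(1/4)=1/32$. This proves (7).

Averaging (6) over $\omega$ shows that some environment has regret at least
$$\frac{(n-1)\delta aT}{128}\ \ge\ \frac n{5120}\min\{aT,\sqrt{aT}\}.$$
If $a=1/(3n)$, then $n\min\{aT,\sqrt{aT}\}\ge\frac13\min\{T,\sqrt{nT}\}$. Otherwise $\sqrt{aT}=(T/(20\mu))^{1/3}>\frac12$, and so $\min\{aT,\sqrt{aT}\}\ge\frac16(T/\mu)^{1/3}$. Since $6\cdot5120<2^{15}$, the theorem follows. □

### 2.3 Details of the Curvature-Regularized Allocator (CRA)

#### 2.3.1 Design of the CRA

The CRA uses the random scheduler. After round $t$, it forms
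$$z(t)=\frac{1-v_t}{x_{I_t}(t)}\,e_{I_t},\qquad h_t(x)=\langle z(t),x\rangle+\frac\mu2\|x-x(t)\|^2 .$$
Its allocation $x(t)$ is the minimizer over $X$ of
$$\sum_{s<t}h_s(x)-4\sqrt t\sum_i\sqrt{x_i}.\tag{8}$$
The minimizer is unique by strict convexity. All its coordinates are positive, because the square root has infinite slope at zero.

The quadratic surrogate is the device of Hazan et al. [9]. The square-root regularizer is that of [1], [16], and the idea of bounding the regret in terms of itself is taken from Zimmert and Seldin [16]. The exponent $1/3$ arises from the interaction of the two regularizers.

#### 2.3.2 Analysis of the CRA

**Theorem 2.** *For every $p\in\mathcal E(\mu)$ and $T\ge1$, the CRA satisfies*
$$R_T(p)\le\min\{T,\ 9\sqrt{nT},\ 33\,n(T/\mu)^{1/3}\}.$$
*If $p$ is not marginal, it also satisfies*
$$R_T(p)\le(1+\ln T)\Big(\sum_{i\text{ used}}\frac{66}{\mu x_i^*}+\sum_{i\text{ unused}}\frac{21}{\Delta_i}\Big).\tag{9}$$

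**Proof.** Put $\psi(x)=4\sum_i(\sqrt{x_i^*}-\sqrt{x_i})$ and $\Phi_t=\sum_{s<t}h_s+\sqrt t\,\psi$. This differs from (8) by a constant, so $x(t)$ minimizes $\Phi_t$. Let
$$S_t=(\Phi_t+h_t)(x(t))-\min_X(\Phi_t+h_t).$$
By this definition,
$$\Phi_{t+1}(x(t+1))\ge\Phi_t(x(t))+h_t(x(t))-S_t+(\sqrt{t+1}-\sqrt t)\,\psi(x(t+1)).$$
Since $\psi(x^*)=0$, we also have $\sum_{t\le T}h_t(x^*)\ge\Phi_T(x(T))+h_T(x(T))-S_T$. Telescoping from $\Phi_1=\psi$ gives
$$\sum_{t\le T}\big[h_t(x(t))-h_t(x^*)\big]\le\sum_{t\le T}\big[S_t-(\sqrt t-\sqrt{t-1})\,\psi(x(t))\big].\tag{10}$$

Fix a round, condition on the past, and write $x=x(t)$. The mean of $z_i(t)$ is $1-p_i(x_i)$. Hence the summand on the left of (10) has mean
$$\sum_ip_i(x_i)(x_i^*-x_i)-\frac\mu2\|x-x^*\|^2\ \ge\ \ell(x),$$
where the inequality is the strong concavity of $f$.

To bound $S_t$, consider the function $y\mapsto\Phi_t(y)+\frac\mu2\|y-x\|^2$. It is separable and convex, and is minimized over $X$ at $x$. Its second derivative in coordinate $i$ is $\mu t+\sqrt t\,y_i^{-3/2}$. The remaining linear term $\langle z(t),y\rangle$ can be lowered only by decreasing coordinate $i=I_t$, and in that direction the second derivative grows. Therefore
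$$S_t\le\max_{d\ge0}\Big[z_i(t)\,d-\tfrac12\big(\mu t+\sqrt t\,x_i^{-3/2}\big)d^2\Big]=\frac{z_i(t)^2}{2(\mu t+\sqrt t\,x_i^{-3/2})}.$$
The conditional mean of $S_t$ is thus at most $\frac12\sum_i\sigma_t(x_i)$, where
$$\sigma_t(y)=\frac1{\mu ty+\sqrt{t/y}}\le\min\Big\{\sqrt{\frac yt},\ \frac1{\mu ty},\ (\mu t^2)^{-1/3}\Big\}.\tag{11}$$
The last bound follows from $A+B\ge A^{1/3}B^{2/3}$. Taking expectations in (10), we obtain
$$R_T\le E\sum_{t\le T}\sum_i\Big[\tfrac12\sigma_t(x_i(t))+\frac4{\sqrt t}\big(\sqrt{x_i(t)}-\sqrt{x_i^*}\big)_+\Big].\tag{12}$$
The first bound in (11) and $\sum_i\sqrt{x_i}\le\sqrt n$ now give $R_T\le9\sqrt{nT}$. The bound $R_T\le T$ is trivial.

Next, double (12), subtract $R_T$, and apply (2). This gives $R_T\le E\sum_{t,i}B_{t,i}$, where, with $y=x_i(t)$ and $u=|y-x_i^*|$,
$$B_{t,i}=\sigma_t(y)+\frac8{\sqrt t}\big(\sqrt y-\sqrt{x_i^*}\big)_+-\Delta_iy-\frac\mu2u^2 .$$
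We have $(\sqrt y-\sqrt{x_i^*})_+\le\sqrt u$, and
$$\max_{u\ge0}\Big(8\sqrt{u/t}-\frac\mu2u^2\Big)=6\cdot4^{1/3}(\mu t^2)^{-1/3}.$$
Together with (11), this gives $B_{t,i}\le11(\mu t^2)^{-1/3}$. Summing yields $33n(T/\mu)^{1/3}$.

It remains to prove (9). If $\Delta_i>0$, then $B_{t,i}\le9\sqrt{y/t}-\Delta_iy\le21/(\Delta_it)$.

If $i$ is used, then $(\sqrt y-\sqrt{x_i^*})_+\le u/\sqrt{x_i^*}$, and
$$\frac{8u}{\sqrt{tx_i^*}}-\frac\mu4u^2\le\frac{64}{\mu tx_i^*},\qquad \sigma_t(y)-\frac\mu4u^2\le\frac2{\mu tx_i^*}.$$
For $y\ge x_i^*/2$, the second inequality follows from $\sigma_t(y)\le1/(\mu ty)$. For $y<x_i^*/2$, it follows from $\sigma_t(y)\le\sqrt{y/t}\le u\sqrt{2/(tx_i^*)}$. Hence $B_{t,i}\le66/(\mu tx_i^*)$, and summing proves (9). □

**Remarks.**

1. *The polynomial regret is caused by (1).* Suppose that $I_t$ may be drawn uniformly, whatever the allocation. Use $z(t)=n(1-v_t)e_{I_t}$ and delete the square roots from (8). The same proof gives $S_t\le n^2/(2\mu t)$, and hence $R_T\le n^2(1+\ln T)/(2\mu)$ throughout $\mathcal E(\mu)$. This is the standard bound of [9].

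2. *No choice of resolution lets the H-TRAA attain the optimal exponent.* With resolution $N$, its root gives each half of the materials a share of at least $1/(N+1)$, and moves by at most $1/(N+1)$ per round. Given the initial state, assign $p_i(y)=\frac14-\mu y$ to a half that starts with share at least $\frac12$, and $p_i(y)=\frac34-\mu y$ to the other half. By (2), the loss is at least a quarter of the poorer half's share. If $N+1\le\sqrt T$, that share sums to at least $\sqrt T$ over $T$ rounds. Otherwise it remains at least $\frac14$ for at least $\sqrt T/4$ rounds. Thus $R_T\ge\sqrt T/64$, even if $N$ is tuned to $T$.

## 3 The Trade-Off Between Fixed and Worst-Case Environments

### 3.1 Overview of the Trade-Off

The hard environments of Theorem 1 change with $T$, and the CRA has logarithmic regret in every nonmarginal environment. One might hope to modify it so that marginal environments become easy as well. This can be done, but only at a polynomial cost in the worst case. A scheme with small regret in a marginal environment observes the marginal material rarely, and so fails to notice when that material is slightly better.

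In this section, $n$, $\mu$ and $L$ are fixed. The letter $C$ denotes constants that depend only on these and, in Section 3.3, on $\beta$. Constants $C_p$ may also depend on the environment.

### 3.2 Details of the Lower Bound

**Theorem 3.** *There is a constant $c=c(n,\mu,L)>0$ with the following property. Let $T^{1/3}\le W\le cT$, and suppose that a proportional scheme has $R_T\le W$ throughout $\mathcal E(\mu,L)$. Then every marginal $p\in\mathcal E(\mu,L)$ satisfies*
$$R_T(p)\ge c\,T/W^2 .$$

**Proof.** Let material 1 be marginal, and let material $j$ have $x_j^*\ge1/n$. Then $\lambda=p_1(0)\ge\mu$ and $\lambda=p_j(x_j^*)\le1-\mu/n$.

Put $\delta=\sqrt{17LW/T}$. For small $c$, we have $\delta\le\mu/(2n)$. Adding $\delta$ to $p_1$ then gives an environment $p'\in\mathcal E(\mu,L)$, whose objective is $f(x)+\delta x_1$.

Start from $x^*$ and move the amount $\delta/(2L)$ from material $j$ to material 1. By (3), the resulting allocation has value at least $f(x^*)+\delta^2/(4L)$ in $p'$. On the other hand, any allocation $x$ has value at most $f(x^*)+\delta x_1$ in $p'$. Since losses are nonnegative, it follows that
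$$R_T(p')\ge\frac{T\delta^2}{8L}\,P'(F),\qquad F=\Big\{\bar x_1\le\frac\delta{8L}\Big\}.\tag{13}$$

Suppose that $R=R_T(p)<cT/W^2$. In the rest of the proof, expectations refer to $p$. By (2) and the Cauchy–Schwarz inequality,
$$E\sum_{t\le T}x_1(t)^2\le\frac{2R}\mu,\qquad E\,\bar x_1\le\frac{\sqrt{2c/\mu}}W.\tag{14}$$
Since $W^3\ge T$, we have $1/W\le\sqrt{W/T}$. For small $c$, this gives $E\bar x_1\le\delta/(32L)$, so that $P(F)\ge\frac34$ by Markov's inequality.

For all $y\in[0,1]$,
$$\mathrm{kl}\big(p_1(y),p_1(y)+\delta\big)\le\frac{2n}\mu\cdot\frac{\delta^2}{p_1(y)+\delta}\le C(\delta^2+\delta y^2).$$
Indeed, $p_1(y)\ge\mu/2$ when $y\le\mu/(2L)$, and for larger $y$ the fraction $\delta^2/(p_1(y)+\delta)$ is at most $\delta\le C\delta y^2$. Combining (1), (5) and (14), we find
$$\mathrm{KL}(P\|P')\le C\big(\delta^2+\delta^2T\,E\bar x_1+\delta R\big)\le C\big(c+\sqrt c+c\sqrt{T/W^3}\big).$$
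For small $c$, this is at most $\frac18$. Pinsker's inequality then gives $P'(F)\ge\frac12$. By (13), $R_T(p')\ge17W/16$, a contradiction. □

### 3.3 Details of the Screened Allocator (S-CRA)

#### 3.3.1 Design of the S-CRA

The S-CRA runs the CRA on a *working set* $A$ of materials and tests the others at very small shares. The tests are sequential: a material receives a larger share only while it continues to look promising. This avoids losing a logarithmic factor against Theorem 3.

**Parameters.** Fix $\beta\in(\frac13,\frac12]$. The scheme proceeds in epochs $k=k_0,k_0+1,\dots$. In epoch $k$, put
$$m=2^k,\qquad\varepsilon=m^{-(1-\beta)/2},\qquad J=\lceil2\log_2k\rceil .$$
For an integer $j$, *trial $j$* has share $u_j$, duration $s_j$ and expected sample size $M_j$, given by
$$u_j=4^{\max\{j,0\}}m^{-\beta},\qquad s_j=2^{-|j|}m,\qquad M_j=u_js_j=2^j/\varepsilon^2 .$$
Its safety margin is $\eta_j=2\sqrt{k/M_j}$ for $j<0$, and $\eta_j=0$ for $j\ge0$. Let $j_0$ be the least integer with $M_{j_0}\ge4k$.

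Choose $k_0$ so that, for all $k\ge k_0$,
$$\varepsilon\le1/(2n),\qquad 8k\varepsilon^2\le1,\qquad J\le k,\qquad u_J\le\varepsilon .$$
The last condition can be met because $\beta>\frac13$. Then $-k\le j_0<0$, so all the durations used below are integers.

**An epoch.** Initially, $A$ contains every material. The random scheduler is used throughout.

1. **Learn.** Run a fresh CRA on $A$ for $m$ rounds. Let $y$ be its average allocation and $\hat\lambda$ its average outcome.
2. **Screen.** For each $i\notin A$, run trials $j=j_0,\dots,J$ in order. Trial $j$ plays $(1-u_j)y+u_je_i$ for $s_j$ rounds. Let $w$ be the number of successes obtained from material $i$ in this trial, divided by $M_j$. If $w\le\hat\lambda+\varepsilon-\eta_j$, the material is *cleared* and its trials stop.
3. **Fall back if necessary.** If every $i\notin A$ is cleared, set $\hat x=y$. Otherwise, raise an *alarm*, run a fresh CRA on all materials for $m$ rounds, and let $\hat x$ be its average allocation.
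4. **Update.** The next working set is $\{i:\hat x_i>\varepsilon\}$, which is nonempty.

The scheme uses $n$, $\mu$ and $\beta$, but not $L$.

#### 3.3.2 Analysis of the S-CRA

Fix $p\in\mathcal E(\mu,L)$ and let $U$ be its set of used materials. Consider one epoch. We write $E_A$ and $P_A$ for conditioning on the history before it.

Let $x^A$ and $\lambda_A$ be the optimum and the multiplier of the problem restricted to $A$. Define:

- $G=\ell(x^A)$, the loss caused by the restriction;
- $\rho$, the conditional expected loss per round in Step 1, measured against $x^A$;
- $\xi=|\hat\lambda-\lambda|$.

Theorem 2 gives $\rho\le Cm^{-2/3}$, and convexity of $\ell$ gives $E_A\ell(y)\le G+\rho$. Note also that $m^{-2/3}\le\varepsilon^2$.

An outcome at allocation $x$ has mean $\sum_ix_ip_i(x_i)$. The average of the $m$ centered outcomes has second moment at most $1/m$. Applying (4) to the restricted problem and to the full problem therefore gives
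$$E_A(\hat\lambda-\lambda_A)^2\le C(\rho+1/m),\qquad E_A\,\xi^2\le C(G+\rho+1/m).\tag{15}$$

Given the history before a trial, $M_jw$ is binomial with parameters $s_j$ and $u_jp_i(u_j)$. Hence $w$ has mean $p_i(u_j)$ and variance at most $1/M_j$. For either sign and $0<\eta\le1$, Bernstein's inequality gives
$$P\big(\pm(w-p_i(u_j))\ge\eta\big)\le\exp(-M_j\eta^2/3).\tag{16}$$
For $j_0\le j<0$ and $\eta=\eta_j$, the right side is at most $1/m$.

Our first lemma shows that an epoch ends well even if it starts with a wrong working set.

**Lemma 2.** *For every working set, $E_A\,\ell(\hat x)\le C\varepsilon^2$.*

**Proof.** Since $\ell(y)-G\ge0$, Theorem 2 gives
$$E_A\,\ell(\hat x)\le G\,P_A(\text{no alarm})+\rho+Cm^{-2/3}P_A(\text{alarm}).\tag{17}$$
Only the first term needs attention, and it vanishes if $A$ contains every material. Otherwise, let $d=\max_{i\notin A}(p_i(0)-\lambda_A)_+$. For any $x\in X$,
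$$f(x)-f(x^A)=\sum_i\int_{x_i^A}^{x_i}(p_i-\lambda_A)\le\sum_{i\notin A}\Big(d\,x_i-\frac\mu2x_i^2\Big).$$
Thus $G\le nd^2/(2\mu)$, and we may assume that $d\ge4(L+1)\varepsilon$.

Let material $i$ attain $d$. Since $u_j\le\varepsilon$, every trial has $p_i(u_j)\ge\lambda_A+\varepsilon+3d/4$. For $i$ to be cleared, either $\hat\lambda-\lambda_A\ge d/4$, or some trial must have $w-p_i(u_j)\le-d/2-\eta_j$.

By (15), the first event has probability at most $C\varepsilon^2/d^2$. By (16), the trials with $j<0$ contribute at most $k/m$. By Chebyshev's inequality, those with $j\ge0$ contribute at most $\sum_{j\ge0}4/(M_jd^2)=8\varepsilon^2/d^2$. Since $d\le1$ and $k/m\le C\varepsilon^2$, we conclude that $d^2P_A(\text{no alarm})\le C\varepsilon^2$. □

We next account for the cost of screening. Define
$$\Lambda_i=\Delta_i\sum_jM_j,\qquad Q_i=\sum_ju_j^2s_j,$$
where the sums run over the trials actually performed on material $i$. Both are zero for $i\in A$.

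By (2) and (3), one round of trial $j$ has loss at most $C\ell(y)+\Delta_iu_j+2Lu_j^2$. The trials of one material last at most $3m$ rounds in total. The expected regret $D_k$ of epoch $k$ therefore satisfies
$$D_k\le C\Big(m\,E(G+\rho)+\sum_iE(\Lambda_i+Q_i)+m^{1/3}P(\text{alarm})\Big).\tag{18}$$

**Lemma 3.** *Let $E_1$ and $P_1$ denote conditioning on the history through Step 1.*

*(a) Always, $\Lambda_i\le4k^2\Delta_i/\varepsilon^2$ and $Q_i\le Ck^6m^{1-2\beta}$.*

*(b) If $\Delta_i\ge2\xi+16\varepsilon\sqrt k$, then $E_1\Lambda_i\le Ck/\Delta_i$.*

*(c) If $A\supseteq U$ and $\xi\le\varepsilon/2$, then $E_1Q_i\le Cm^{1-2\beta}$ and $P_1(\text{alarm})\le C/m$.*

**Proof.** We have $k^2\le2^J<2k^2$. Moreover, $u_j^2s_j$ equals $2^jm^{1-2\beta}$ for $j\le0$, and $8^jm^{1-2\beta}$ for $j\ge0$. Summing geometric series proves (a).

In (b), material $i$ is unused, so $p_i(u_j)\le\lambda-\Delta_i\le\hat\lambda-\Delta_i/2$ in every trial. Let $j^*$ be the least integer with $M_{j^*}\ge64k/\Delta_i^2$. Then $j_0\le j^*<0$ and $\eta_{j^*}\le\Delta_i/4$. Trial $j^*$, if reached, fails to clear the material only if $w-p_i(u_{j^*})>\eta_{j^*}$. By (16), this has probability at most $1/m$. The values $M_j$ with $j\le j^*$ sum to at most $256k/\Delta_i^2$. Together with (a), this gives
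$$E_1\Lambda_i\le256k/\Delta_i+4k^2m^{-\beta}\le Ck/\Delta_i .$$

In (c), every $i\notin A$ is unused, so $p_i(u_j)\le\lambda\le\hat\lambda+\varepsilon/2$. By (16), a trial $j\ge0$ fails to clear the material with probability at most $\exp(-2^j/12)$. Hence
$$E_1Q_i\le m^{1-2\beta}\Big(2+\sum_{j\ge1}8^j\exp(-2^{j-1}/12)\Big)\le Cm^{1-2\beta}.$$
The probability of an alarm is at most $n\exp(-k^2/12)\le C/m$. □

**Theorem 4.** *For each $\beta\in(\frac13,\frac12]$, each $p\in\mathcal E(\mu,L)$ and all $T\ge1$, the S-CRA satisfies both*
$$R_T(p)\le C\,T^\beta\qquad\text{and}\qquad R_T(p)\le C_p\big(T^{1-2\beta}+\ln^2T\big).$$

**Proof.** Epoch $k$ lasts at least $2^k$ rounds, so every epoch begun by round $T$ has $2^k\le\max\{2^{k_0},2T\}$. Since losses are nonnegative, it suffices to prove that
$$D_k\le Cm^\beta\qquad\text{and}\qquad D_k\le C_p\,(k+m^{1-2\beta}).$$

*The uniform bound.* In the first epoch, $G=0$. In a later epoch, the previous output $\hat x^-$ has mass at most $\min\{\frac12,C\varepsilon\}$ outside $A$. Delete this mass and renormalize. The resulting allocation is supported on $A$, is at most $2\hat x^-$ in each coordinate, and lies within $C\varepsilon$ of $\hat x^-$. By (2) and (3),
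$$G\le C\big(\ell(\hat x^-)+\varepsilon^2\big).$$
Lemma 2 now gives $E(G+\rho)\le C\varepsilon^2$, and (15) gives $E\xi\le C\varepsilon$.

Apply Lemma 3(b) when its hypothesis holds, and Lemma 3(a) otherwise. This yields
$$E\Lambda_i\le\frac{C\sqrt k}\varepsilon+\frac{4k^2}{\varepsilon^2}\,E\big(2\xi+16\varepsilon\sqrt k\big)\le\frac{Ck^3}\varepsilon .$$
Substituting in (18), we obtain
$$D_k\le C\big(m^\beta+k^3m^{(1-\beta)/2}+k^6m^{1-2\beta}+m^{1/3}\big).$$
This is at most $Cm^\beta$, because $\beta>\frac13$.

*The bound in a fixed environment.* Finitely many epochs can be absorbed into $C_p$, so let $k$ be large. Let $b_k$ be the expected loss of the output $\hat x$ of epoch $k$.

If the working set of epoch $k$ omits a used material $i$, the previous output was at distance at least $x_i^*/2$ from $x^*$. If it contains an unused material, that distance was at least $\varepsilon$. By (2) and Markov's inequality,
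$$P(A\not\supseteq U)\le C_p\,b_{k-1},\qquad P(A\not\subseteq U)\le C\,b_{k-1}/\varepsilon^2.\tag{19}$$
There are three cases.

1. If $A=U$, the restricted problem is not marginal, so (9) gives $\rho\le C_pk/m$. Also $G=0$. By (15) and Lemma 3(c), $P_A(\text{alarm})\le C_pk/(m\varepsilon^2)$. Hence (17) gives $E_A\ell(\hat x)\le C_pk/m$.
2. If $A\supsetneq U$, then $G=0$, and (17) gives $E_A\ell(\hat x)\le Cm^{-2/3}$.
3. If $A\not\supseteq U$, Lemma 2 gives $E_A\ell(\hat x)\le C\varepsilon^2$.

Combining these cases with (19), we find
$$b_k\le C_p\,k2^{-k}+C_p\big(m^{1/3-\beta}+\varepsilon^2\big)\,b_{k-1}.$$
The coefficient of $b_{k-1}$ tends to zero, so it is eventually at most $\frac14$. Induction then gives $b_k\le C_pk/m$.

We have $G\le\mathbf 1\{A\not\supseteq U\}$, and $\rho\le C_pk/m+Cm^{-2/3}\mathbf 1\{A\ne U\}$. It follows from (19) and (15) that
$$E(G+\rho)\le C_pk/m,\qquad E\xi^2\le C_pk/m .$$
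The hypothesis of Lemma 3(c) therefore fails with probability at most $C_pk/(m\varepsilon^2)=C_pkm^{-\beta}$. Together with Lemma 3(a), this gives
$$P(\text{alarm})\le C_pkm^{-\beta},\qquad EQ_i\le C_pm^{1-2\beta}\big(1+k^7m^{-\beta}\big).$$

Finally, $\Lambda_i=0$ if $\Delta_i=0$. If $\Delta_i>0$ and $k$ is large, Lemma 3(b) applies unless $\xi>\Delta_i/4$, which has probability at most $C_pk/m$. Thus $E\Lambda_i\le C_p(k+k^3m^{-\beta})$.

Substituting these estimates in (18) gives $D_k\le C_p(k+m^{1-2\beta})$. □

**Corollary 1.** *Fix $n$, $\mu$ and $L$, and let $\alpha,\beta>0$. There is a proportional scheme with*
$$\sup_{p\in\mathcal E(\mu,L)}R_T(p)=O(T^\beta)\quad\text{and}\quad R_T(p)=O(T^\alpha)\ \text{ for each } p\in\mathcal E(\mu,L)$$
*if and only if $\beta\ge\frac13$ and $\alpha+2\beta\ge1$.*

**Proof.** For sufficiency, use the CRA if $\beta=\frac13$, and otherwise the S-CRA with parameter $\min\{\beta,\frac12\}$.

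For necessity, note that the class contains a marginal environment, namely $p_i(y)=\frac12+\mu(\theta_i-y)$ for any $\theta\in X$ with $\theta_1=0$. If $\beta<\frac13$, Theorem 3 with $W=T^{1/3}$ gives regret $\Omega(T^{1/3})$ in this environment, a contradiction. If $\frac13\le\beta<\frac12$, take $W$ to be a large constant multiple of $T^\beta$, which gives $\alpha\ge1-2\beta$. For $\beta\ge\frac12$ there is nothing to prove. □

**Remarks.**

1. Within $\mathcal E(\mu,L)$, the CRA has regret $\Theta(T^{1/3})$ in every marginal environment and $O(\log T)$ in every other one. By Theorem 3, every proportional scheme with the optimal worst-case order shares the first property.
2. With $\beta=\frac12$, the S-CRA has regret $O(\log^2T)$ in every environment of $\mathcal E(\mu,L)$. By Theorem 3, regret $T^{o(1)}$ in even one marginal environment forces a worst case of at least $T^{1/2-o(1)}$. Such a scheme gains nothing from curvature in its worst-case exponent.

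## 4 Conclusions and Further Work

We have determined how far online solutions of the strongly concave stochastic knapsack problem can be improved while keeping proportional access. The H-TRAA has worst-case regret $\Omega(\sqrt T)$ at every resolution. A scheme that knows the curvature can lower the exponent to $1/3$, and no proportional scheme can lower it further. Under a Lipschitz bound, the attainable pairs of fixed-environment and worst-case exponents are exactly those of Corollary 1.

Three questions remain open. First, our schemes use $\mu$, and we do not know whether the same bounds hold without this knowledge. Second, we have not determined how the trade-off depends on $n$, or whether the term $\ln^2T$ in Theorem 4 can be reduced to $\ln T$. Third, our schemes are centralized and their memory grows with time. It would be useful to know whether a hierarchy of two-material learners, each seeing only its own feedback, can attain the cube-root rate.
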